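# Data-Driven Gaps Are Realized: Concentration of the Training Dataset Given the Output of the Gibbs Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of gaps expresses the generalization error as the expectation of a *data-driven gap*, which is itself an average over the training datasets that could have produced a given model. In this paper, it is shown that for the Gibbs algorithm, the data-driven gap also describes the dataset that was actually used. Let $n$ be the number of data points, $\lambda$ the temperature, and $\eta=1/(n\lambda)$. The reference measure, the data distribution, and the $[0,1]$-valued loss are arbitrary. Conditioned on *any* output, the difference between population risk and empirical risk equals the data-driven gap up to $128\eta^3+r$, with probability at least $1-2e^{-nr^2}$. The gap itself can be of order $\eta$. Every other empirical average of the training dataset concentrates in the same way. On average over the output, the term $\eta^3$ improves to $\eta^2\sqrt{(I+L)/n}$, where $I$ and $L$ are the mutual and lautum information. The main tool is an approximate, dimension-free Prékopa theorem for sums of independent random functions whose laws need not be log-concave. Finally, a lattice construction shows that at every fixed $\eta\in(0,1]$, the guarantee for every output requires a correction that does not vanish with $n$.

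## I. Introduction

Information-theoretic descriptions of generalization are of two kinds. The first consists of exact expressions, which hold in expectation. For the Gibbs algorithm, the generalization error is the temperature times the sum of a mutual information and a lautum information [2], [3]. The method of gaps of Perlaza and Zou [1], which builds on [4], gives exact expressions for general algorithms. Its data-driven variant assigns a gap to each model $\theta$. This gap is determined by the *likelihood*, that is, the conditional law of the training data given that the algorithm returned $\theta$.

The second kind consists of guarantees for a single draw of the dataset and the model. These include PAC-Bayesian bounds [6]–[8] and bounds obtained from differential privacy [9]–[11]. Such results limit the size of the difference between population risk and empirical risk, but they do not identify its value.

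An algorithm is trained only once. It is therefore natural to ask whether the exact expressions describe that one run, or merely average over very different behaviors. For the data-driven gap, this asks whether the likelihood has the concentration property of a product measure.

The difficulty is that the partition function of the Gibbs algorithm couples all the data points. Let $\eta=1/(n\lambda)$ be the inverse temperature per data point, so that $\eta=1$ is the Bayesian temperature. Two data points interact with strength up to order $\eta^2$. Criteria based on the operator norm of the interactions [15], [16] thus require $\eta=O(n^{-1/2})$ in general. Beyond this range, the privacy argument gives accuracy $O(\eta+n^{-1/2})$ (see the end of Appendix A). To the best of the author's knowledge, this is the best accuracy previously available without assumptions on the learning problem. It is of the same order as the gap itself, and thus says nothing about its value.

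### A. Contributions

The following results hold for every reference measure, every data distribution, and every loss with values in $[0,1]$.

1. Given any output, every empirical average of the training dataset satisfies a Hoeffding-type inequality with an offset of $128\eta^3$ (Theorem 1). Hence the data-driven gap is as accurate as a fresh test set of size $n$, up to constants, whenever $\eta=O(n^{-1/6})$.
2. On average over the output, the offset is $O(\eta^2\sqrt{(I+L)/n})$ (Theorem 2).
3. When $\eta$ is at most a small multiple of $n^{-1/6}$, every statistic with bounded differences obeys the variance bound for independent data, up to a factor of four (Theorem 3).
4. The offset in Theorem 1 cannot be smaller than a constant multiple of $\eta^4e^{-2\pi^2/\eta}$ (Theorem 4).

### B. Related Techniques

If the data are Gaussian and the loss is linear in the data, then the likelihood is strongly log-concave, and concentration follows from the theorems of Prékopa [12] and Brascamp and Lieb [13]. Conditional laws of this type are central to selective inference [14]. For general data, and in particular for classification, this structure is absent. Discrete notions of log-concavity are studied in [17], [18] under different hypotheses. Recent Gaussian approximations for maxima [23], [24] control probabilities up to additive errors, which do not survive conditioning on an exponentially unlikely output.

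The approach taken here spreads a fraction of order $\eta^2$ of each data point's law along the chords between its possible values. This small change makes Prékopa's conclusion exactly true, while altering the relevant integrals by a factor $e^{O(\eta^6)}$ per data point. The induction on coordinates follows [13], and the replacement argument is Lindeberg's [19]. Theorem 3 also uses the local-to-global argument of [20], [21].

### C. Notation

All spaces are standard Borel, all functions are jointly measurable, and logarithms are natural. The supremum norm is $\|\cdot\|$ and the relative entropy is $D(\cdot\|\cdot)$. The letter $C$ denotes a universal constant whose value may change from line to line.

## II. Statistical Supervised Machine Learning

Let $\mathcal Z$ be the set of labeled patterns, $\mathcal M$ the set of models, and $\ell:\mathcal Z\times\mathcal M\to[0,1]$ the loss. The dataset $\mathbf Z=(Z_1,\dots,Z_n)$ has independent entries with law $P_Z$. The empirical risk, the population risk, and the *realized gap* are
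$$\mathsf L(\mathbf z,\theta)=\frac1n\sum_{i=1}^n\ell(z_i,\theta),\qquad \mathsf R(\theta)=\int\ell(z,\theta)\,dP_Z(z),\qquad \Gamma(\mathbf z,\theta)=\mathsf R(\theta)-\mathsf L(\mathbf z,\theta).$$

**Definition 1 (Gibbs Algorithm).** Let $Q$ be a probability measure on $\mathcal M$, let $\lambda>0$, and put $\eta=1/(n\lambda)$. Given $\mathbf Z=\mathbf z$, the Gibbs algorithm draws $\Theta$ with $Q$-density
$$\gamma(\mathbf z,\theta)=\frac{\exp\left(-\eta\sum_i\ell(z_i,\theta)\right)}{\int\exp\left(-\eta\sum_i\ell(z_i,\nu)\right)dQ(\nu)}.$$
The law $P_\Theta$ of the output is called the *barycenter*.

**Definition 2 (Likelihood and Data-Driven Gap).** For every $\theta\in\mathcal M$, the likelihood $P_{\mathbf Z|\Theta=\theta}$ is the probability measure proportional to $\gamma(\cdot,\theta)P_Z^{\otimes n}$. It is exchangeable, and its common marginal is denoted by $P_{Z|\Theta=\theta}$. The data-driven gap is
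$$\mathsf G(\theta)=\mathsf R(\theta)-\int\ell(z,\theta)\,dP_{Z|\Theta=\theta}(z).$$

Let $I=D(P_{\Theta,\mathbf Z}\|P_\Theta\otimes P_{\mathbf Z})$ and $L=D(P_\Theta\otimes P_{\mathbf Z}\|P_{\Theta,\mathbf Z})$ be the mutual and lautum information. From [1]–[3], the generalization error satisfies
$$\overline{\overline{\mathsf G}}=\mathbb E\,\Gamma(\mathbf Z,\Theta)=\int\mathsf G\,dP_\Theta=\lambda(I+L).\tag{1}$$
For $\beta>0$, let $\hat P_\theta\propto e^{\ell(\cdot,\theta)/\beta}P_Z$ be the worst-case data-generating measure. From [1], [4],
$$\mathsf G(\theta)=\beta\Big(D(P_{Z|\Theta=\theta}\|\hat P_\theta)-D(P_Z\|\hat P_\theta)-D(P_{Z|\Theta=\theta}\|P_Z)\Big).\tag{2}$$

For $g:\mathcal Z\to[0,1]$, define the residual
$$\Delta_\theta(g)=\frac1n\sum_{i=1}^ng(Z_i)-\int g\,dP_{Z|\Theta=\theta}.$$
In particular, $\mathsf G(\theta)-\Gamma(\mathbf Z,\theta)=\Delta_\theta(\ell(\cdot,\theta))$.

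## III. The Realized Gap

### A. A Guarantee for Every Model

The following theorem is the main result of this paper.

**Theorem 1.** *For every $\theta\in\mathcal M$, every $g:\mathcal Z\to[0,1]$, and every real $t$,*
$$\log\mathbb E\left[e^{nt\Delta_\theta(g)}\,\middle|\,\Theta=\theta\right]\le n\left(\frac{t^2}{4}+128\eta^3|t|\right).\tag{3}$$
*Consequently, for all $r\ge0$,*
$$\mathbb P\left(|\Delta_\theta(g)|\ge128\eta^3+r\,\middle|\,\Theta=\theta\right)\le2e^{-nr^2}.\tag{4}$$

*Proof:* The proof is presented in Appendix A. ∎

Choosing $g=\ell(\cdot,\theta)$ turns (2) into a statement about a single run.

**Corollary 1.** *For every $\theta\in\mathcal M$ and $p\in(0,1)$, with probability at least $1-p$ given $\Theta=\theta$,*
$$|\Gamma(\mathbf Z,\theta)-\mathsf G(\theta)|\le128\eta^3+\sqrt{\frac{\log(2/p)}{n}}.$$

Inequality (3) also allows the likelihood to play the role of the data distribution in any later analysis of the same dataset.

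**Corollary 2.** *Let $U$ be the output of any algorithm with access to $(\mathbf Z,\Theta)$, and let $g_{\theta,u}:\mathcal Z\to[0,1]$. Then*
$$\left|\mathbb E\,\Delta_\Theta(g_{\Theta,U})\right|\le128\eta^3+\sqrt{I(U;\mathbf Z\mid\Theta)/n}.$$

*Proof:* As in [5], apply the Donsker–Varadhan inequality to $P_{\mathbf Z|\Theta=\theta,U=u}$ and $P_{\mathbf Z|\Theta=\theta}$, use (3), and average. For every $t>0$, this bounds the left-hand side by $128\eta^3+t/4+I(U;\mathbf Z\mid\Theta)/(nt)$. Minimizing over $t$ completes the proof. ∎

**Example 1.** Let the patterns be uniform on $\{1,\dots,N\}$, and let the labels be independent fair bits. Take $\mathcal M=\{0,1\}^N$, a uniform $Q$, and the zero-one loss. By symmetry, $\Theta$ is uniform and independent of $\Gamma(\mathbf Z,\Theta)$. As $N\to\infty$, the training patterns become distinct, and each label is fitted independently with probability $e^\eta/(1+e^\eta)$. Thus $\mathsf G(\theta)\to\frac12\tanh(\eta/2)$, which is of order $\eta$ for $\eta\le1$.

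Now replace $\Theta$ by its complement with probability $1/2$, independently of everything else. The new algorithm has data-driven gap zero. Given its output, the realized gap is near $\frac12\tanh(\eta/2)$ or near its negative, with equal probability.

This post-processing does not worsen differential privacy, mutual information, or lautum information. Hence bounds on these quantities alone cannot give accuracy $o(\eta)$.

### B. Connections to Information Measures

For a typical output, the offset adapts to the information that the algorithm extracts from the data.

**Theorem 2.** *For every family of functions $g_\theta:\mathcal Z\to[0,1]$,*
$$\mathbb E\,|\Delta_\Theta(g_\Theta)|\le C\sqrt{\frac{1+\eta^4(I+L)}{n}}.$$
*In particular, by (1),*
$$\mathbb E\,|\Gamma(\mathbf Z,\Theta)-\mathsf G(\Theta)|\le C\Big(n^{-1/2}+\eta^{5/2}\,\overline{\overline{\mathsf G}}{}^{\,1/2}\Big).$$

*Proof:* The proof is presented in Appendix B. ∎

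### C. Nonlinear Statistics

**Theorem 3.** *There is a universal $c_0>0$ with the following property. Suppose that $\eta\le c_0n^{-1/6}$, and that $F:\mathcal Z^n\to\mathbb R$ changes by at most $d_i$ when its $i$-th argument changes. Then, for every $\theta\in\mathcal M$,*
$$\operatorname{Var}\big(F(\mathbf Z)\mid\Theta=\theta\big)\le\sum_{i=1}^nd_i^2.$$

*Proof:* The proof is presented in Appendix C. ∎

### D. Necessity of an Offset

Theorem 1 might suggest that a sufficiently small constant $\eta$ removes the offset altogether. This is false.

**Theorem 4.** *Let $0<\eta\le1$ and $n\ge2\cdot10^5\,\eta^{-4}e^{4\pi^2/\eta}$. There is a learning problem with finite $\mathcal Z$ and $\mathcal M$, a uniform $Q$, and a model $\theta$, such that for every real $a$,*
$$\mathbb P\left(|\Gamma(\mathbf Z,\theta)-a|\ge10^{-6}\eta^4e^{-2\pi^2/\eta}\,\middle|\,\Theta=\theta\right)\ge\frac13.$$

*Proof:* The proof is presented in Appendix D. ∎

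In particular, accuracy $O(n^{-1/2})$ for every output is impossible when $A/\log n\le\eta\le1$, for any fixed $A>4\pi^2$.

## IV. An Approximate Prékopa Theorem

Let $(\mathcal T,Q)$ be a probability space. For bounded $f:\mathcal T\to\mathbb R$, let $V(f)=\log\int e^f\,dQ$.

In this section, $Z_1,\dots,Z_n$ are independent with arbitrary laws. Let $X_i=x_i(Z_i)$ be bounded random functions on $\mathcal T$, and let $Y_i=y_i(Z_i)$ be real random variables. Assume that for all $z,z'$,
$$\|x_i(z)-x_i(z')\|\le\omega,\qquad|y_i(z)-y_i(z')|\le b_i.$$
The object of interest is
$$\Psi(f,t)=\log\mathbb E\exp\Big(t\sum_iY_i-V\Big(f+\sum_iX_i\Big)\Big),\qquad|t|\le1.$$
Fix $a\ge1$, and assume that
$$\delta:=\tfrac54(1+a)\omega^2\le\tfrac1{50},\qquad\rho_i:=\omega+b_i\le\tfrac3{32}.\tag{5}$$
Finally, set
$$c=(1-\delta/3)^{-1/2},\qquad\kappa_i=(1+1/a)\,c^2b_i^2/4,\qquad\kappa=\sum_i\kappa_i.$$

**Theorem 5.** *Under (5), there is a function $\Psi^\circ$ such that $\Psi^\circ(f,t)-\kappa t^2/2$ is jointly concave in $(f,t)$, and*
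$$|\Psi-\Psi^\circ|\le\varepsilon:=\sum_i\left(21\delta\rho_i^4+2\delta^2\rho_i^3\right).$$
*In particular,*
$$\Psi(0,1)+\Psi(0,-1)-2\Psi(0,0)\le\kappa+4\varepsilon.\tag{6}$$

The function $\Psi^\circ$ comes from the following construction.

**Definition 3 (Chord Surrogate).** Let $\tilde Z$ be an independent copy of $Z$. Independently, let $U$ equal $0$ with probability $1-\delta$, and be uniform on $[0,1]$ otherwise. The chord surrogate of $\xi(Z)$, whose mean is $\mu$, is
$$\xi^\circ=\mu+c\big((1-U)\,\xi(Z)+U\,\xi(\tilde Z)-\mu\big).$$

The same triple $(Z_i,\tilde Z_i,U_i)$ is used for all functions of $Z_i$, and different triples are independent. Hence $\xi\mapsto\xi^\circ$ is linear. Let $\Psi^\circ$ be defined as $\Psi$, with $(X_i^\circ,Y_i^\circ)$ in place of $(X_i,Y_i)$.

### A. Step One: Exact Concavity

**Lemma 1.** *Under (5), the function $\Psi^\circ(f,t)-\kappa t^2/2$ is jointly concave for $|t|\le1$.*

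*Proof:* Define $W_0(f,t)=V(f)$ and
$$W_i(f,t)=-\log\mathbb E\exp\big(tY_i^\circ-W_{i-1}(f+X_i^\circ,t)\big)+\kappa_it^2/2.$$
Then $W_n=\kappa t^2/2-\Psi^\circ$. By boundedness, these functions are smooth along finite-dimensional subspaces.

Let $\widetilde{\mathbb E}$ and $\widetilde{\operatorname{Var}}$ refer to the law reweighted by the exponential above. In a direction $v=(h,\tau)$,
$$\partial_v^2W_i=\widetilde{\mathbb E}\,\partial_v^2W_{i-1}-\widetilde{\operatorname{Var}}\big(\partial_vW_{i-1}-\tau Y_i^\circ\big)+\kappa_i\tau^2.\tag{7}$$
The bounds
$$|\partial_{(h,0)}W_i|\le\|h\|,\qquad\partial^2_{(h,0)}W_i\le\|h\|^2\tag{8}$$
hold for $V$. They pass from $W_{i-1}$ to $W_i$, the first by averaging and the second by (7).

The function $W_0$ is convex. Suppose that $W_{i-1}$ is convex, fix $(f,t)$ and $v$, and put
$$\psi(x)=\partial_vW_{i-1}(f+x,t),\qquad H(x)=\partial_v^2W_{i-1}(f+x,t)\ge0.$$
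Let $A_u$ be the value of $X_i^\circ$ when $U_i=u$, and define
$$\mathcal D=\mathbb E\int_0^1\Big(\frac{d}{du}\psi(A_u)\Big)^2du.$$
The endpoints $A_0$ and $A_1$ are independent and identically distributed. With $m=\mathbb E\psi(A_0)$, the Cauchy–Schwarz inequality gives
$$\mathbb E(\psi(A_0)-m)^2=\tfrac12\,\mathbb E(\psi(A_1)-\psi(A_0))^2\le\mathcal D/2.$$
For every $u$, it also gives $\mathbb E(\psi(A_u)-\psi(A_0))^2\le\mathcal D$, and thus $\mathbb E(\psi(A_u)-m)^2\le3\mathcal D$. Therefore
$$\operatorname{Var}\psi(X_i^\circ)\le(\tfrac12+3\delta)\mathcal D\le\mathcal D.$$

Next, $\|A_1-A_0\|\le c\omega$. The Cauchy–Schwarz inequality for the positive semidefinite Hessian of $W_{i-1}$, together with (8), gives $(\frac d{du}\psi(A_u))^2\le c^2\omega^2H(A_u)$. The chords carry mass $\delta$ and $H\ge0$, so
$$\operatorname{Var}\psi(X_i^\circ)\le\frac{c^2\omega^2}{\delta}\,\mathbb EH(X_i^\circ).$$

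By (8), any two values of the reweighting density differ by a factor of at most $e^{c\rho_i}$. Moreover, (5) implies $c^2e^{c\rho_i}\le5/4$. Hence
$$\widetilde{\operatorname{Var}}\,\psi\le e^{c\rho_i}\frac{c^2\omega^2}{\delta}\,\widetilde{\mathbb E}H\le\frac{\widetilde{\mathbb E}H}{1+a}.$$
Since $Y_i^\circ$ lies in an interval of length $cb_i$,
$$\widetilde{\operatorname{Var}}(\psi-\tau Y_i^\circ)\le(1+a)\widetilde{\operatorname{Var}}\,\psi+(1+1/a)\tau^2\,\widetilde{\operatorname{Var}}\,Y_i^\circ\le\widetilde{\mathbb E}H+\kappa_i\tau^2.$$
Thus (7) is nonnegative, which completes the induction. ∎

### B. Step Two: The Cost of the Surrogate

**Lemma 2.** *Let $0<\delta\le1/50$ and let $Q'$ be a probability measure on $\mathcal T$. Let $k=k(Z)$ be a centered random function on $\mathcal T$ with $\|k\|\le\rho$.*

*(a) If $\rho\le3/32$ and $\phi(k)=1/\int e^k\,dQ'$, then*
$$|\log\mathbb E\phi(k^\circ)-\log\mathbb E\phi(k)|\le21\delta\rho^4+2\delta^2\rho^3.$$

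*(b) If $\rho\le1/50$ and $J(k)=\mathbb E\log\int e^k\,dQ'$, then*
$$\left|J(k)-\tfrac12\mathbb E\operatorname{Var}_{Q'}(k)\right|\le9\rho\,\mathbb E\operatorname{Var}_{Q'}(k).\tag{9}$$
*Moreover, with $\alpha=1+C(\delta\rho^2+\delta^2\rho)$,*
$$J(k)\le J(\alpha k^\circ),\qquad J(k^\circ)\le J(\alpha k).$$

*Proof:* Write $k_u=(1-u)k(Z)+uk(\tilde Z)$. Both parts concern a functional with a Taylor expansion $\varphi=\sum_r\varphi_r$, in which $\varphi_r$ is the diagonal of an $r$-linear form.

For $r\le3$, each mixed term of $\varphi_r(k_u)$ is linear in one of two independent centered functions, and so has mean zero. Therefore
$$\int_0^1\mathbb E\varphi_r(k_u)\,du=\frac{2}{r+1}\,\mathbb E\varphi_r(k),\qquad r=2,3.$$
Passing from $k$ to $k^\circ$ leaves the expected terms of degree zero and one unchanged. It multiplies the expected quadratic term by $c^2(1-\delta/3)=1$. It multiplies the expected cubic term by $c^3(1-\delta/2)$, which lies in $[1-\delta^2/4,1]$ by Bernoulli's inequality. Also, $c^r-1\le r(1-1/c)c^r\le r\delta c^r/5$.

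Consequently, if $|\mathbb E\varphi_r(k_u)|\le B_r$ for all $u\in[0,1]$, then
$$|\mathbb E\varphi(k^\circ)-\mathbb E\varphi(k)|\le\frac{\delta^2}{4}B_3+\delta\sum_{r\ge4}\Big(2+\frac r5\Big)c^rB_r.\tag{10}$$

(a) For complex $\zeta$ with $|\zeta|\rho\le1$, the real part of $\int e^{\zeta k_u}dQ'$ is at least $e^{-1}\cos1>1/6$. Cauchy's estimate allows $B_r=6\rho^r$. Since $c^2\le1.007$ and $c\rho\le0.0941$, the right-hand side of (10) is at most $1.5\delta^2\rho^3+19\delta\rho^4$. Both expectations are at least $e^{-c\rho}\ge1/1.1$, which proves (a).

(b) Take $\varphi(k)=\log\int e^kdQ'-\int k\,dQ'$, so that $J(k)=\mathbb E\varphi(k)$. Write $v(k)=\operatorname{Var}_{Q'}(k)$, so that $\varphi_2=v/2$.

If $|\zeta|\rho\le1/4$, then $|e^{\varphi(\zeta k)}-1|\le|\zeta|^2v(k)\le1/16$, and hence $|\varphi(\zeta k)|\le2|\zeta|^2v(k)$. Cauchy's estimate gives
$$|\varphi_r(k)|\le2v(k)(4\rho)^{r-2}.$$
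Summing over $r\ge3$ proves (9). Since $\mathbb Ev(k^\circ)=\mathbb Ev(k)$ and $\|k^\circ\|\le c\rho$, the same estimate shows that both $J(k)$ and $J(k^\circ)$ are at least $\mathbb Ev(k)/4$.

Since $\mathbb Ev(k_u)\le\mathbb Ev(k)$, inequality (10) gives
$$|J(k^\circ)-J(k)|\le C(\delta\rho^2+\delta^2\rho)\,\mathbb Ev(k).$$
Thus each of $J(k)$ and $J(k^\circ)$ is at most $\alpha$ times the other. Finally, $J$ is convex and $J(0)=0$, so $J(\alpha\,\cdot)\ge\alpha J(\cdot)$. ∎

*Proof of Theorem 5:* Concavity is Lemma 1. For the approximation, replace $(X_i,Y_i)$ by $(X_i^\circ,Y_i^\circ)$ one index at a time. Conditioned on the other indices, the integrand is a positive constant times $\phi(k)$, for some $Q'$ and for
$$k=X_i-\mathbb EX_i-t(Y_i-\mathbb EY_i),\qquad\|k\|\le\rho_i.$$
Lemma 2(a) bounds the logarithmic cost of each replacement, and these costs add up to $\varepsilon$. ∎

## V. Conclusions and Final Remarks

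For the Gibbs algorithm at small $\eta$, the data-driven gap describes a single training run, whichever model is returned. More generally, the likelihood predicts each empirical average of the training dataset, with an offset of order $\eta^3$ where privacy gives order $\eta$. The loss need not be convex or smooth, and no dimension enters the bounds.

The optimal offset has not been determined. Theorems 1 and 4 place it between constant multiples of $\eta^4e^{-2\pi^2/\eta}$ and $\eta^3$. Accordingly, the threshold on $\eta$ for accuracy $O(n^{-1/2})$ at every output lies between the orders $n^{-1/6}$ and $1/\log n$. The model in Theorem 4 is an unlikely output, so that theorem does not provide a lower bound for the average in Theorem 2.

## Appendix A: Proof of Theorem 1

Fix $\theta$ and $g$, and put $s=128\eta^3$. Let $P\propto e^{-\eta\ell(\cdot,\theta)}P_Z$ and $X_i=-\eta\ell(Z_i,\cdot)$. With $\mathcal T=\mathcal M$,
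$$P_{\mathbf Z|\Theta=\theta}\propto e^{-V(\sum_iX_i)}\,P^{\otimes n}.\tag{11}$$
Let $\Phi(t)=\log\mathbb E[e^{t\sum_ig(Z_i)}\mid\Theta=\theta]$, which is convex.

*The case $\eta\le1/16$.* Here $s\le\eta/2$. Fix any real $t$. Apply Theorem 5 with each $Z_i$ distributed proportionally to $e^{tg}P$, and with $Y_i=sg(Z_i)$, $\omega=\eta$, $b_i=s$, and $a=3$.

Then $\delta=5\eta^2$ and $\rho_i\le3\eta/2$, so (5) holds. Furthermore,
$$\kappa\le0.336\,ns^2,\qquad4\varepsilon\le4\cdot543\,n\eta^6\le0.133\,ns^2.$$
Since $\Psi(0,\pm1)-\Psi(0,0)=\Phi(t\pm s)-\Phi(t)$, inequality (6) yields
$$\Phi(t+s)+\Phi(t-s)-2\Phi(t)\le ns^2/2\qquad\text{for all real }t.\tag{12}$$

Let $t\in[js,(j+1)s)$ with $j\ge0$. By convexity, $\Phi'(t)$ is at most the secant slope on $[(j+1)s,(j+2)s]$, and $\Phi'(0)$ is at least the secant slope on $[-s,0]$. Applying (12) $j+2$ times gives
$$\Phi'(t)-\Phi'(0)\le(j+2)ns/2\le n(t/2+s).$$
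Integration proves (3) for $t\ge0$. Replacing $g$ by $1-g$ covers $t<0$.

*The case $\eta>1/16$.* By (11), the law of $Z_i$ given the other data points has a log-density with respect to $P$ whose oscillation is at most $\eta$. Along the exponential path from $P$ to this law, the derivative of the mean of $g$ is a covariance bounded by $\eta/4$.

Under the likelihood, both $\mathbb E[g(Z_i)\mid Z_1,\dots,Z_{i-1}]$ and $\mathbb Eg(Z_i)$ are therefore within $\eta/4$ of $\int g\,dP$. Hoeffding's lemma, applied sequentially, bounds the left-hand side of (3) by $n(t^2/8+\eta|t|/2)$. This is the privacy argument, and it suffices because $\eta/2\le s$.

In both cases, (4) follows from Markov's inequality with $t=\pm2r$. ∎

## Appendix B: Proof of Theorem 2

Let $\eta_0$ be a small universal constant. The Donsker–Varadhan inequality and Hoeffding's lemma give, as in [5],
$$\mathbb E\Big|\frac1n\sum_ig_\Theta(Z_i)-\int g_\Theta\,dP_Z\Big|\le\sqrt{\frac{I+\log2}{2n}}.$$
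Twice this quantity bounds $\mathbb E|\Delta_\Theta(g_\Theta)|$, which settles the case $\eta>\eta_0$.

Assume that $\eta\le\eta_0$, and put $t=\sqrt{(1+\eta^4L)/n}$. If $t>\eta$, then Theorem 1 gives the bound $128\eta^3+2/\sqrt n\le Ct$. Hence assume that $t\le\eta$.

In this appendix, $V(f)=\log\int e^fdP_\Theta$. Define the centered functions
$$k_i(\theta)=\eta\big(\mathsf R(\theta)-\ell(Z_i,\theta)\big),\qquad\bar g_i(\theta)=g_\theta(Z_i)-\int g_\theta\,dP_Z.$$
Let $S=\sum_ik_i$ and $T=\sum_i\bar g_i$. Their surrogates $S^\circ$ and $T^\circ$ are formed term by term with $\delta=\frac52(3\eta)^2$. Lemma 2(b) with $\rho=2\eta$ provides $\alpha\le1+C\eta^4\le1.4$. Finally, define
$$w(r)=\inf_{f\text{ bounded}}\Big\{\mathbb EV(f+rS)-\int f\,dP_\Theta\Big\}.$$

*Step one: an upper bound on $w$.* The duality theorem for entropic transport with a bounded cost [22] states that
$$w(r)=\sup\big\{r\,\mathbb ES(\Theta')-I(\Theta';\mathbf Z)\big\},\tag{13}$$
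where the supremum is over all couplings of $\Theta'\sim P_\Theta$ with $\mathbf Z$. In particular, $w$ is convex. The bounded function $f=\log(dQ/dP_\Theta)-n\eta\mathsf R$ gives
$$w(1)\le\mathbb E\,D(P_\Theta\|P_{\Theta|\mathbf Z})=L.$$

By (9), if $\eta_0$ is small, then $J(2k_i)$ is at most the value of $J$ at a sum of five independent copies of $k_i$, for every $Q'$. Replacing terms one at a time gives
$$\mathbb EV(f+2S)\le\mathbb EV(f+S_1+\dots+S_5),$$
where the $S_j$ are independent copies of $S$. Apply the duality theorem to the right-hand side. Mutual information is superadditive over independent datasets, so (13) yields $w(2)\le5w(1)$. By convexity,
$$w(\alpha^2)\le L+4(\alpha^2-1)L\le L+C\eta^4L.\tag{14}$$

*Step two: concentration in the surrogate experiment.* Fix a bounded $f$, and draw $\Theta^\circ$ from the measure proportional to $e^{f+\alpha S^\circ}P_\Theta$. Let $m(\theta)=\mathbb E[\alpha tT^\circ(\theta)\mid\Theta^\circ=\theta]$.

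For each $\theta$, apply Lemma 1 with $X_i=\alpha(k_i-k_i(\theta))$, $Y_i=\alpha t\bar g_i(\theta)$, $\omega=3\eta$, $b_i=2t$, and $a=1$. A concave function lies below its tangent at zero, so
$$\mathbb E\big[\cosh(\alpha tT^\circ(\theta)-m(\theta))\mid\Theta^\circ=\theta\big]\le e^{\kappa/2}\le e^{2nt^2}.\tag{15}$$
It follows that
$$\begin{aligned}
\mathbb E\log\int e^{f+S}\cosh(tT-m)\,dP_\Theta
&\le\mathbb E\log\int e^{f+\alpha S^\circ}\cosh(\alpha tT^\circ-m)\,dP_\Theta\\
&\le\mathbb EV(f+\alpha S^\circ)+2nt^2\\
&\le\mathbb EV(f+\alpha^2S)+2nt^2.
\end{aligned}\tag{16}$$
The first inequality applies Lemma 2(b) term by term on $\mathcal M\times\{\pm1\}$, to the functions $(\theta,\sigma)\mapsto k_i(\theta)+\sigma t\bar g_i(\theta)$. The second follows from Jensen's inequality and (15). The third applies Lemma 2(b) to the functions $\alpha k_i$.

*Step three: return to the Gibbs algorithm.* Let $\operatorname{med}(\theta)$ be a median of $T(\theta)$ given $\Theta=\theta$, and put $B=\mathbb E|T(\Theta)-\operatorname{med}(\Theta)|$. Let $\sigma$ be the sign of $T(\Theta)-\operatorname{med}(\Theta)$, with ties randomized so that $\sigma$ is uniform given $\Theta$. Then
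$$\mathbb E[\sigma m(\Theta)]=0,\qquad\mathbb E[\sigma T(\Theta)]=B,\qquad I(\Theta,\sigma;\mathbf Z)\le I+\log2.$$
By (1), $\mathbb ES(\Theta)=I+L$. Apply the Donsker–Varadhan inequality to the law of $(\Theta,\sigma)$ given $\mathbf Z$. It shows that the left-hand side of (16) is at least
$$\int f\,dP_\Theta+L+tB-\log2.$$
Taking the infimum over $f$ and using (14) gives
$$tB\le\log2+C\eta^4L+2nt^2\le Cnt^2.$$
The mean absolute deviation about the mean is at most twice that about a median. Hence $\mathbb E|\Delta_\Theta(g_\Theta)|\le2B/n\le Ct$. ∎

## Appendix C: Proof of Theorem 3

*Reduction to signs.* Draw $\mathbf Z$ and $\mathbf Z'$ independently from (11). Label the two entries of each pair $(Z_i,Z_i')$ in a uniformly random order, and condition on the labeled pairs. Let $x_i\in\{\pm1\}$ record which entry belongs to $\mathbf Z$.

The product of two partition functions is a partition function on $\mathcal M^2$. Hence $x$ has a law of the form
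$$\nu(x)\propto\exp\Big(-V\Big(\sum_ix_ih_i\Big)\Big),\qquad\|h_i\|\le\eta,\tag{17}$$
for some reference measure on $\mathcal M^2$. This law is invariant under $x\mapsto-x$. Writing $F(\mathbf Z)=\varphi(x)$, so that $F(\mathbf Z')=\varphi(-x)$,
$$\operatorname{Var}(F\mid\Theta=\theta)=\tfrac12\mathbb E(\varphi(x)-\varphi(-x))^2\le2\,\mathbb E\operatorname{Var}_\nu\varphi.\tag{18}$$
Fixing some of the signs preserves the form (17).

*Correlations.* Consider a law of the form (17) with $k\le n$ free signs, and a unit vector $u\in\mathbb R^k$. Put $\sigma=(k\eta^6)^{1/4}$, so that $\eta^{3/2}\le\sigma\le c_0^{3/2}$.

Apply Theorem 5 with $\omega=2\eta$, $a=1/\sigma$, and $Y_i=\sqrt\sigma\,u_ix_i$. Here $\delta\le10\eta^2/\sigma\le10\sqrt\eta$, so (5) holds if $c_0$ is small. Moreover, $\kappa=(1+\sigma)c^2\sigma$, and
$$\varepsilon\le C\big(\delta(k\eta^4+\sigma^2)+\delta^2(k\eta^3+\sigma^{3/2})\big)\le C\sigma(\sigma+\sqrt\eta).$$
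For an independent copy $x'$ of $x$, inequality (6) gives
$$1+\sigma\operatorname{Var}\langle u,x\rangle\le\mathbb E\cosh\big(\sqrt\sigma\langle u,x-x'\rangle\big)\le e^{\kappa+4\varepsilon}.$$
Also, $\operatorname{Var}x_i\ge1-\tanh^2\eta$. Thus the largest eigenvalue of the correlation matrix of $x$ is at most
$$\Lambda_k=1+C\big((k\eta^6)^{1/4}+\sqrt\eta\big).$$
Consequently, every function $\varphi$ of the free signs satisfies
$$\sum_i\operatorname{Var}\mathbb E[\varphi\mid x_i]=\sum_i\frac{\operatorname{Cov}(\varphi,x_i)^2}{\operatorname{Var}x_i}\le\Lambda_k\operatorname{Var}\varphi.\tag{19}$$

*From one sign to all signs.* Let $R_k$ be the expected conditional variance of $\varphi$ when a uniformly chosen set of $k$ signs is left free. The law of total variance and (19) give $R_{k-1}\ge(1-\Lambda_k/k)R_k$. For small $c_0$, one has $\Lambda_k\le3/2$, and therefore
$$R_n\le nR_1\exp\Big(2\sum_{k=2}^n\frac{\Lambda_k-1}{k-1}\Big)\le nR_1\exp\Big(C(n\eta^6)^{1/4}+C\sqrt\eta\log n\Big)\le2nR_1.$$
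The last step uses the boundedness of $n^{-1/12}\log n$. Since $R_1\le\sum_id_i^2/(4n)$ and $R_n=\operatorname{Var}_\nu\varphi$, inequality (18) completes the proof. ∎

## Appendix D: Proof of Theorem 4

*The learning problem.* Set
$$q=e^{-2\pi^2/\eta},\quad D=\lceil44/\eta^2\rceil,\quad K=\lceil12D^2/q\rceil,\quad M=2\lfloor n/(6K)\rfloor,\quad K_0=n-2MK.$$
Then $K\le25000/(\eta^4q)$. The hypothesis on $n$ gives $M\ge n/(6K)$ and $qM\ge\log3$. Also, $K_0\ge MK$.

Let $\mathcal Z=\{a_0,a_1,\dots,a_M,b\}$ and $\mathcal M=\{0,1\}^M$, with
$$\ell(a_0,\sigma)=0,\qquad\ell(a_j,\sigma)=\sigma_j\ \ (1\le j\le M),\qquad\ell(b,\sigma)=1-\frac1M\sum_j\sigma_j.$$
For a real $s$ to be chosen, let $P_Z$ give weights proportional to $K_0$, $Ke^{-\eta/2}$, and $MKe^{s+\eta/2}$ to $a_0$, to each $a_j$ with $j\ge1$, and to $b$, respectively.

Let $N_j$ and $Y$ count the occurrences of $a_j$ and $b$. Take $\theta=(0,\dots,0)$, so that $\mathsf L(\mathbf Z,\theta)=Y/n$. The Gibbs algorithm returns $\theta$ with probability
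$$\prod_{j=1}^M\big(1+e^{-\eta(N_j-Y/M)}\big)^{-1}.$$

Write $\phi(x)=\operatorname{sech}(\eta x/2)$ and $r_K(k)=K^{k-K}K!/k!$. Given $\Theta=\theta$, the law of $Y$ is proportional to $e^{sY}w(Y)$, where
$$w(Y)=r_{MK}(Y)\sum_{N_0+\dots+N_M=n-Y}r_{K_0}(N_0)\prod_{j=1}^Mr_K(N_j)\,\phi(N_j-Y/M).$$
Writing $r_K$ as a finite product shows that $r_K\le1$, and that $r_K(K+d)\ge e^{-d^2/K}$ for $|d|\le K/2$. The same holds for $r_{MK}$ and $r_{K_0}$.

*A periodic profile.* Put $y=Y/M-K$, and let
$$A(y)=\sum_{k\in\mathbb Z}\phi(k-y),\qquad A_D(y)=\sum_{|k|\le D}\phi(k-y).$$
Bounding every factor $r$ by one gives $w(Y)\le A(y)^M$.

For $|y|\le2$, restrict the sum to $|N_j-K|\le D$ for $1\le j\le M$. Then $|Y-MK|\le DM$ and $|N_0-K_0|\le2DM$, so
$$w(Y)\ge\big(e^{-6D^2/K}A_D(y)\big)^M\ge\big(e^{-q/2}A_D(y)\big)^M.$$

The Poisson summation formula gives
$$\frac{\eta}{2\pi}A(y)=1+4\sum_{k\ge1}\frac{q^k}{1+q^{2k}}\cos(2\pi ky),$$
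which is within $5q^2$ of $1+4q\cos(2\pi y)$. For $|y|\le2$, the truncation error satisfies
$$\frac\eta{2\pi}\big(A(y)-A_D(y)\big)\le\frac4\pi e^{-\eta(D-2)/2}\le\frac q2.$$

Let $y\in[1/3,2/3]$. Then $\cos(2\pi y)\le-1/2$ and $\cos(2\pi(y\pm\frac12))\ge1/2$. Hence
$$\frac\eta{2\pi}A(y)\le1-q,\qquad\frac\eta{2\pi}A_D(y\pm\tfrac12)\ge1+q\ge e^{q/2}.$$
Consequently, for both choices of sign,
$$w(Y)\le e^{-qM}\,w(Y\pm M/2)\le\tfrac13\,w(Y\pm M/2).\tag{20}$$

*Two separated events.* In (20), choose the sign that agrees with $s$. Summing over $Y$ shows that, for every $s$,
$$\mathbb P(1/3\le y\le2/3\mid\Theta=\theta)\le1/3.$$
The conditional law of $Y$ is continuous in $s$. It concentrates at $0$ as $s\to-\infty$ and at $n$ as $s\to+\infty$. Hence $s$ can be chosen so that the events $\{y<1/3\}$ and $\{y>2/3\}$ are equally likely. Each then has conditional probability at least $1/3$.

The values of $\Gamma(\mathbf Z,\theta)=\mathsf R(\theta)-Y/n$ on these two events are separated by at least $M/(3n)$. Every real number is therefore at distance at least
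$$\frac M{6n}\ge\frac1{36K}\ge10^{-6}\eta^4q$$
from all the values taken on one of the two events. This completes the proof. ∎
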